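# A Short Proof of the Price-Incentive Theorem for Risk Hedging in Decentralized Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Stackelberg game of Shilov, Le Cadre, Bušić and de Almeida Terça, in which a fully informed insurance company sells contracts to risk-averse prosumers who play a variational equilibrium. Their main result is that price incentives give the pessimistic formulation a solution that is ε-close to the optimistic one. We prove it with and without inter-agent contract trading. If the company multiplies its optimistic margins by 1−ε, every variational equilibrium yields at least 1−ε times the optimistic profit. This follows from two inequalities. With these prices fixed, the pessimistic problem has an exact solution. With free prices and a positive optimistic profit it has none, provided that the prosumers can trade contracts or cannot trade energy. Two examples show that the price formula, the gap formula and the unconditional non-existence statement of the original paper need correction.

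*Keywords:* Stackelberg game; Pessimistic bilevel optimization; Variational equilibrium; Risk hedging; Electricity market

## 1. Introduction

Prosumers in a decentralized electricity market face uncertain generation and demand, and they can hedge by buying state-contingent contracts from an insurance company. Shilov et al. (2023) model this as a game with one leader and many followers. The followers' equilibrium need not be unique. The company may count on the equilibrium that is best for it, which gives the *optimistic bilevel problem* (OBP), or guard against the worst, which gives the *pessimistic bilevel problem* (PBP).

Three questions arise. **i)** How much profit does pessimism cost? **ii)** Which prices protect the company? **iii)** When does PBP have a solution? The main result of Shilov et al. (2023) is that PBP may have no solution, but that suitable prices restore one whose profit is ε-close to the optimistic profit. It is announced in their abstract and developed in their Propositions 11, 12 and 14 and their Section 4.3.

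Our proof rests on one observation. The prosumers jointly minimize a single function, and shrinking all margins by the same factor subtracts a multiple of the company's profit from that function. Their choice can therefore only move in the company's favor.

### 1.1. Related Work

The argument of Shilov et al. (2023) is the only earlier one we know for this result. It bounds the prices by a case analysis, splits the prosumers into three groups, and introduces games parametrized by a choice function. It then rewrites PBP with twice as many followers, after Lampariello et al. (2019).

The ideas we use have precedents. Multiplying prices by 1−ε to remove the dependence on tie-breaking is standard in mechanism design; see Babaioff et al. (2016, Appendix B.2). The efficiency of variational equilibria in this market appears in Shilov et al. (2020, 2023). The reduction of complete risk trading to an intersection of risk sets appears in Ralph and Smeers (2015). Our Appendix adapts classical stability and attainment arguments for convex quadratic systems (Bank et al., 1983; Luo and Zhang, 1999).

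In insurance models with exogenous losses, a monopolist is known to leave policyholders no welfare gain (Boonen and Ghossoub, 2023; Ghossoub and Zhu, 2024). The same effect drives our Proposition 7. Bonesini et al. (2026, Example 2.1) give a one-buyer insurance game whose pessimistic optimum is not attained.

### 1.2. Contributions and Paper Organization

Theorem 6 establishes the price-incentive result for both market designs at once. It uses no partition of the prosumers, no choice function and no auxiliary players. The only outside tools are Lagrange duality and the minimax theorem. We also prove attainment when the company re-optimizes its contract caps, which the original argument treats as given.

As in Lemma 10 and Proposition 13 of Shilov et al. (2023), the lower level is a variational equilibrium. The result fails if all generalized Nash equilibria are admitted (Example 10).

We depart from the printed statements in two places, because they are false in general.

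- The prices $p^t/(1-\chi_n)$ need not solve OBP, so the gap formula of their Proposition 14 can fail (Example 9). We identify optimal prices and prove the gap bound at those prices.
- PBP can have a solution with positive profit, contrary to their Proposition 11 (Example 10). Proposition 7 proves the claim of their abstract that a solution may fail to exist.

Sections 2 and 3 give the model, Section 4 the analysis, and Section 5 the examples. The Appendix treats the choice of caps.

## 2. Problem Description

### 2.1. Agents

There is a finite set $\mathcal N$ of prosumers and a finite set $\mathcal T$ of scenarios, with probabilities $p^t>0$. In scenario $t$, prosumer $n$ chooses a demand $d_n^t$, a generation $g_n^t$, and trades $q_{nm}^t$ with her neighbors $m\in\Gamma_n$. Her *private* constraints confine $d_n^t$ and $g_n^t$ to compact intervals and require

$$q_{nm}^t\le\kappa_{nm},\qquad d_n^t=g_n^t+\Delta g_n^t+\sum_{m\in\Gamma_n}q_{nm}^t .$$

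Here $\kappa_{nm}=\kappa_{mn}\in[0,\infty)$ is the trading capacity and $\Delta g_n^t$ is her renewable output. The *shared* constraints are

$$q_{nm}^t+q_{mn}^t=0. \tag{1}$$

The feasible dispatches $x=(d,g,q)$ form a polytope $\mathcal K$, which is a product over scenarios. We assume that it is nonempty. The cost of prosumer $n$ in scenario $t$ is

$$\Pi_n^t(x)=\tfrac12a_n(g_n^t)^2+b_ng_n^t+c_n+\tilde a_n(d_n^t-\tilde d_n^t)^2-\tilde b_n+\sum_{m\in\Gamma_n}c_{nm}q_{nm}^t ,$$

with $a_n,\tilde a_n\ge0$. It is a convex quadratic function of her own variables.

### 2.2. Risk-Averse Prosumers

Prosumer $n$ evaluates a cost vector $Z\in\mathbb R^{\mathcal T}$ by its CVaR at level $\chi_n\in[0,1)$ (Rockafellar and Uryasev, 2000). By linear programming duality,

$$R_n(Z):=\min_{\eta}\Big\{\eta+\frac1{1-\chi_n}\sum_tp^t[Z^t-\eta]^+\Big\}=\max_{Q_n\in\mathcal Q_n}Q_n\cdot Z, \tag{2}$$

where $\mathcal Q_n$ is the set of probability vectors with $Q_n^t\le p^t/(1-\chi_n)$ for all $t$.

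## 3. Completing the Market

### 3.1. Design A: Insurance Company Only

The company announces an *offer* $(\alpha,\bar J)$, made of prices $\alpha_n^t\ge0$ and caps $\bar J^t\in[0,\infty)$. Prosumer $n$ buys contracts that pay $J_n^t$ in scenario $t$, under the private constraint $0\le J_n^t\le\bar J^t$.

We write $\langle\cdot,\cdot\rangle$ for the inner product of arrays indexed by $(n,t)$, and $p$ also for the array whose rows all equal $p$. The company's expected profit is

$$G_\alpha(J)=\langle\alpha-p,J\rangle .$$

### 3.2. Design B: Insurance Company and Inter-Agent Trading

The prosumers may also exchange contracts $W_n\in\mathbb R^{\mathcal T}$ at common prices $\gamma$, subject to market clearing:

$$\sum_nW_n=0. \tag{3}$$

In Design A we set $W=0$. In both designs, prosumer $n$ has the objective

$$\alpha_n\cdot J_n+\gamma\cdot W_n+R_n\big(\Pi_n(x)-J_n-W_n\big). \tag{4}$$

**Definition 1.** A feasible profile $(x,J,W)$ is a *variational equilibrium* (VE) if there are prices $\gamma$ and multipliers $\zeta_{nm}^t=\zeta_{mn}^t$ such that each prosumer minimizes (4) plus $\sum_{m,t}\zeta_{nm}^tq_{nm}^t$ under her private constraints. We then call $(x,J)$ a *response* to the offer.

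## 4. Stackelberg Game Analysis

Section 4.1 reduces the lower level to one minimization. Section 4.2 proves the main theorem. Section 4.3 shows when the incentives are needed.

### 4.1. Efficiency of the Lower Level

Let $n_*$ be a prosumer with the smallest $\chi_n$, and put

$$\mathcal Q=\prod_n\mathcal Q_n\ \text{ in Design A},\qquad \mathcal Q=\{(\pi,\dots,\pi):\pi\in\mathcal Q_{n_*}\}\ \text{ in Design B}.$$

In both designs, $\mathcal Q$ is a polytope containing $p$, and the rows of its elements are probability vectors.

**Lemma 2.** *The responses to $(\alpha,\bar J)$ are the minimizers, over $x\in\mathcal K$ and $0\le J_n\le\bar J$, of*

$$F_\alpha(x,J):=\max_{Q\in\mathcal Q}H_\alpha(x,J;Q),\qquad H_\alpha(x,J;Q):=\langle Q,\Pi(x)\rangle+\langle\alpha-Q,J\rangle .$$

*Proof.* Put $Z=\Pi(x)-J$, and consider minimizing $\langle\alpha,J\rangle+\sum_nR_n(Z_n-W_n)$ over feasible profiles. The objective is finite and convex, and all constraints are affine. Hence a feasible profile is optimal if and only if, for some multipliers of (1) and (3), it minimizes the Lagrangian under the private constraints (Rockafellar, 1970, Section 28). This Lagrangian is the sum of the objectives in Definition 1, which involve disjoint variables. So the minimizers are exactly the VEs.

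In Design A, the claim now follows from (2). In Design B, $R_n\ge R_{n_*}$ and subadditivity give

$$\sum_nR_n(Z_n-W_n)\ge R_{n_*}\Big(\sum_nZ_n\Big)=\max_{Q\in\mathcal Q}\langle Q,Z\rangle,$$

with equality when $W_n=Z_n$ for all $n\ne n_*$. Minimizing over $W$ therefore leaves $F_\alpha$. ∎

The responses thus form a nonempty compact set. Let $O(\alpha,\bar J)$ and $P(\alpha,\bar J)$ be the largest and smallest profit on this set. OBP maximizes $O$ over all offers, and PBP maximizes $P$. We write $V=\sup O$.

Taking $Q=p$ in the definition of $F_\alpha$ gives

$$G_\alpha(J)+\langle p,\Pi(x)\rangle\le F_\alpha(x,J). \tag{5}$$

### 4.2. Optimistic Versus Pessimistic Formulations

#### 4.2.1. Pessimistic Formulation Analysis

*Price incentives.* The following lemma is the heart of the proof.

**Lemma 3.** *For every offer $(\alpha,\bar J)$ and every $\varepsilon\in(0,1)$, the prices $\alpha'=(1-\varepsilon)\alpha+\varepsilon p$ satisfy*

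$$P(\alpha',\bar J)\ge(1-\varepsilon)\,O(\alpha,\bar J).$$

*Proof.* We have $F_{\alpha'}=F_\alpha-\varepsilon G_\alpha$ and $G_{\alpha'}=(1-\varepsilon)G_\alpha$. If $(x,J)$ is a response to $(\alpha,\bar J)$ and $(x',J')$ is a response to $(\alpha',\bar J)$, then

$$0\le F_\alpha(x',J')-F_\alpha(x,J)\le\varepsilon\big(G_\alpha(J')-G_\alpha(J)\big).$$

Hence $G_{\alpha'}(J')\ge(1-\varepsilon)G_\alpha(J)$. ∎

This already shows that PBP and OBP have the same value. The next lemma is needed only if the company, having set its prices, re-optimizes the caps. It is proved in the Appendix.

**Lemma 4.** *For any fixed prices $\alpha$, the function $P(\alpha,\cdot)$ attains its maximum over all caps.*

#### 4.2.2. Optimistic Formulation Analysis

To make the incentives explicit, we solve OBP. For $Q\in\mathcal Q$, let $X(Q)$ be the set of minimizers of $\langle Q,\Pi(x)\rangle$ over $\mathcal K$. The pairs $(Q,x)$ with $x\in X(Q)$ form a nonempty compact set, so the maximum below exists.

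**Proposition 5.** *The optimistic value is*

$$V=\max\big\{\langle Q-p,\Pi(x)\rangle:\ Q\in\mathcal Q,\ x\in X(Q)\big\}. \tag{6}$$

*Let $(Q^*,x^*)$ attain this maximum, and set*

$$J_n^{*t}=\Pi_n^t(x^*)-\min_s\Pi_n^s(x^*),\qquad \bar J^{*t}=\max_nJ_n^{*t}.$$

*Then the offer $(Q^*,\bar J^*)$, with the response $(x^*,J^*)$, solves OBP.*

*Proof.* Let $(x,J)$ be a response to any offer $(\alpha,\bar J)$. A continuous convex–concave function on a product of nonempty compact convex sets has a saddle point (Rockafellar, 1970, Corollary 37.6.2). So some $Q\in\mathcal Q$ satisfies $\min H_\alpha(\cdot\,;Q)=\min F_\alpha$.

Since $H_\alpha(\cdot\,;Q)\le F_\alpha$, the pair $(x,J)$ minimizes $H_\alpha(\cdot\,;Q)$, with value $F_\alpha(x,J)$. Thus $x\in X(Q)$ and

$$F_\alpha(x,J)\le H_\alpha(x,0;Q)=\langle Q,\Pi(x)\rangle.$$

By (5), $G_\alpha(J)\le\langle Q-p,\Pi(x)\rangle$. This proves "$\le$" in (6).

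Conversely, at prices $Q^*$ every feasible pair satisfies

$$F_{Q^*}(x,J)\ge\langle Q^*,\Pi(x)\rangle\ge\langle Q^*,\Pi(x^*)\rangle. \tag{7}$$

The rows of $\Pi(x^*)-J^*$ are constant, so $\langle Q,\Pi(x^*)-J^*\rangle$ is the same for all $Q\in\mathcal Q$. Hence $(x^*,J^*)$ gives equality in (7) and is a response. For the same reason, its profit $\langle Q^*-p,J^*\rangle$ equals $\langle Q^*-p,\Pi(x^*)\rangle$. ∎

We can now state the main result.

**Theorem 6.** *Consider either design, with VE at the lower level. For $\varepsilon\in(0,1)$, let the company set the prices*

$$\alpha_\varepsilon=(1-\varepsilon)Q^*+\varepsilon p,$$

*each of which is within $\varepsilon$ of the optimistic price.*

1. *Every VE under the offer $(\alpha_\varepsilon,\bar J^*)$ yields a profit of at least $(1-\varepsilon)V$. In particular, $\sup P=V$.*
2. *PBP with the prices fixed at $\alpha_\varepsilon$ has a solution, and its value $V_\varepsilon$ satisfies*

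$$0\le V-V_\varepsilon\le\varepsilon V\le\varepsilon\sum_{n,t}J_n^{*t}.$$

*Proof.* Lemma 3, applied to the offer of Proposition 5, gives $P(\alpha_\varepsilon,\bar J^*)\ge(1-\varepsilon)V$. Since $P\le O\le V$, part 1 follows. Lemma 4 gives the solution in part 2, and part 1 gives $(1-\varepsilon)V\le V_\varepsilon\le V$. Finally, $V=\langle Q^*-p,J^*\rangle\le\sum_{n,t}J_n^{*t}$. ∎

Lemmas 3 and 4 hold at all prices, including the prices $\hat\alpha_n^t=p^t/(1-\chi_n)$ of Shilov et al. (2023). Lemma 4 shows that PBP has a solution once the prices are fixed at $\hat\alpha_n^t-\varepsilon\ge0$, which is their Proposition 12. Lemma 3 shows that the discounts $\varepsilon_n^t=\varepsilon(\hat\alpha_n^t-p^t)$ lose at most $\sum_{n,t}\varepsilon_n^tJ_n^t$ relative to the most profitable response $J$ at prices $\hat\alpha$.

### 4.3. Inter-Agent Trading and Non-Existence

*No solution.* Let $x^\circ\in\mathcal K$ minimize $\sum_n\Pi_n^t$ in every scenario, and write $\Pi^\circ=\Pi(x^\circ)$.

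**Proposition 7.** *Consider Design B, or Design A with all $\kappa_{nm}=0$. Then*

$$V=\max_{Q\in\mathcal Q}\langle Q-p,\Pi^\circ\rangle,$$

*and PBP with free prices has a solution if and only if $V=0$.*

*Proof.* In both cases $x^\circ\in X(Q)$ for every $Q\in\mathcal Q$. In Design B this holds because the rows of $Q$ are equal. Without energy trading it holds because $x^\circ$ minimizes each $\Pi_n^t$ separately.

Call the displayed maximum $\Delta$. By (6), $V\ge\Delta$. By (5), any response to any offer satisfies

$$G_\alpha(J)+\langle p,\Pi^\circ\rangle\le F_\alpha(x,J)\le F_\alpha(x^\circ,0)=\Delta+\langle p,\Pi^\circ\rangle. \tag{8}$$

Hence $V=\Delta$.

If an offer solves PBP, its responses have profit $V$ by Theorem 6. Then (8) holds with equality, so $(x^\circ,0)$ is also a response. Its profit is zero, so $V=0$. Conversely, if $V=0$, zero caps solve PBP. ∎

**Remark 8.** In the setting of Proposition 7, take $x^*=x^\circ$ and let $Q^*$ attain $\Delta$. At the offer $(\alpha_\varepsilon,\bar J^*)$, replace $(x^\circ,0)$ in (8) by $(x^\circ,J^*)$, for which $F_{\alpha_\varepsilon}=\langle\alpha_\varepsilon,\Pi^\circ\rangle$. This bounds the profit by $(1-\varepsilon)V$. Together with Theorem 6, it shows that every VE under this offer yields exactly $(1-\varepsilon)V$.

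## 5. Numerical Examples

**Example 9 (the prices $\hat\alpha$ need not be optimal).** Take one prosumer, so that the two designs coincide. Let there be three equiprobable scenarios, and let $\chi=1/2$. Fix her generation at zero and choose the target demands so that her cost vector is $(2,1,0)$. Its CVaR is $5/3$ and its mean is $1$. By Proposition 7, $V=2/3$ and PBP has no solution.

Now charge $\hat\alpha^t-\varepsilon=2/3-\varepsilon$, with $0\le\varepsilon<1/6$ and any caps. Let $\sigma=\sum_tJ^t$ be the total purchase in a response. Using $(\tfrac12,\tfrac12,0)\in\mathcal Q$ and comparing with $J=0$, we get

$$\tfrac32+\big(\tfrac16-\varepsilon\big)\sigma\le F_\alpha(x,J)\le\tfrac53 .$$

The profit $(\tfrac13-\varepsilon)\sigma$ is therefore at most $(\tfrac13-\varepsilon)/(1-6\varepsilon)$. This bound tends to $V/2$ as $\varepsilon\to0$. So $\hat\alpha$ does not solve OBP, and the gap to OBP does not vanish with $\varepsilon$, contrary to Proposition 14 of Shilov et al. (2023).

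**Example 10 (PBP can have a profitable solution).** In Design A, take two neighbors, two equiprobable scenarios, $\chi_1=1/2$ and $\chi_2=0$. Let $u=(0,\tfrac19)$ and $v=(1,\tfrac19)$. Fix generation at zero, let demands range over $[0,2]$, and set

$$\Delta g_n^t=\kappa_{12}=\tilde a_n=c_{12}=c_{21}=1,\quad \tilde b_n=c_n+\tfrac14,\quad \tilde d_1^t=\tfrac32+u^t,\quad \tilde d_2^t=\tfrac32-v^t .$$

In terms of the trade $s^t=q_{12}^t\in[-1,1]$, the costs are

$$\Pi_1^t=(s^t-u^t)^2+u^t,\qquad \Pi_2^t=(s^t-v^t)^2-v^t .$$

The elements of $\mathcal Q$ have $Q_1=(a,1-a)$ with $a\in[0,1]$, and $Q_2=p$. The only point of $X(Q)$ is $s=\big(\tfrac1{1+2a},\tfrac19\big)$. Formula (6) becomes

$$V=\max_{0\le a\le1}\Big(a-\frac12\Big)\Big(\frac1{(1+2a)^2}-\frac19\Big).$$

Thus $V>0$, and a maximizer $a^*$ lies in $(\tfrac12,1)$.

Every response to $(Q^*,\bar J^*)$ gives equality in (7). This forces $x=x^*$ and, for $Z=\Pi_1(x^*)-J_1$,

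$$\max(Z^1,Z^2)=a^*Z^1+(1-a^*)Z^2.$$

So $Z$ is constant and the profit is $V$. The offer therefore solves PBP, and the hypothesis of Proposition 7 cannot be dropped.

The same market shows why we use VE. By (1), neither prosumer can change a trade unilaterally. So any feasible trades, with individually optimal contracts, form a generalized Nash equilibrium. At $s=(\tfrac13,\tfrac19)$ we have $R_n(\Pi_n)=p\cdot\Pi_n$ for both prosumers. Comparing with $J_n=0$ and using $R_n(Z)\ge p\cdot Z$ gives $(\alpha_n-p)\cdot J_n\le0$, whatever the offer. Over all generalized Nash equilibria, the pessimistic value is therefore $0$, while the optimistic value is at least $V>0$.

## 6. Concluding Remarks

With VE at the lower level, pessimism costs the insurance company an arbitrarily small fraction of its profit in either design. The proof of Lemma 3 uses only that the followers jointly minimize their payments plus a price-independent cost. Convexity and the dual form of CVaR provide this reduction and the optimal prices. The quadratic form of the costs is needed only for the exact choice of caps.

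Two questions remain. One is to characterize when PBP with free prices has a solution in Design A with energy trading. The other is to find comparable incentives when the company does not know the risk attitudes.

## 7. Appendix: Proof of Lemma 4

Fix $\alpha$. Write $c$ for the vector of caps and $P(c)$ for $P(\alpha,c)$. Let $E$ be the set of points $z=(c,x,J,\theta)$ such that

$$x\in\mathcal K,\qquad 0\le J_n\le c\ \text{ for all } n,\qquad H_\alpha(x,J;Q)\le\theta\ \text{ for every vertex } Q \text{ of } \mathcal Q .$$

These are finitely many inequalities of the form $f_i(z)=\phi_i(x)+\ell_i(c,J,\theta)\le0$, where $\phi_i$ is convex of degree at most two and $\ell_i$ is linear.

Call $z\in E$ *optimal* if it minimizes $\theta$ among the points of $E$ with the same caps. By Lemma 2, optimal points correspond to responses. The function $G(z):=G_\alpha(J)$ is linear, and by Proposition 5 it is at most $V<\infty$ on optimal points.

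*Step 1: $P$ is upper semicontinuous.* Let $c_k\to c$, and choose optimal points $z_k$ with caps $c_k$. Pass to a subsequence along which $P(c_k)$ tends to its upper limit and $z_k\to z$. Any pair $(x,J)$ feasible for $c$ is the limit of the pairs $(x,\min(J,c_k))$, which are feasible for $c_k$. Since $F_\alpha$ is continuous, $z$ is optimal.

Let $z'$ be optimal with caps $c$ and $G(z')=P(c)$. For $\lambda\in(0,1)$, put $w=\lambda(z'-z)$. The $c$- and $\theta$-components of $w$ are zero. We claim that $z_k+w\in E$ for large $k$.

- If $f_i(z+w)<0$, then $f_i(z_k+w)<0$ for large $k$, by continuity.
- If $f_i(z+w)=0$, convexity forces $f_i=0$ on the segment $[z,z']$. Write $f_i(y)=y^\top Ay+b\cdot y+b_0$ with $A$ symmetric positive semidefinite. Then $w^\top Aw=0$, so $Aw=0$, and then $b\cdot w=0$. Hence $f_i(z_k+w)=f_i(z_k)\le0$.

Thus $z_k+w$ is optimal, and

$$P(c_k)\le G(z_k+w)\to(1-\lambda)G(z)+\lambda P(c).$$

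Letting $\lambda\to1$ completes this step.

*Step 2: there is a bounded maximizing sequence.* Let $c_k$ have least Euclidean norm in the set $\{c\ge0:P(c)\ge\sup_{c'}P(c')-1/k\}$. This set is nonempty, and it is closed by Step 1. Choose optimal points $z_k$ with caps $c_k$.

Suppose that $|c_k|\to\infty$ along a subsequence. The vectors $z_k/|c_k|$ are bounded, so we may assume that they converge to some $w$. The $x$-component of $w$ is zero, and its $c$-component $h$ is a unit vector. Dividing $f_i(z_k)\le0$ and $G(z_k)\le V$ by $|c_k|$ gives $\ell_i(w)\le0$ and $G(w)\le0$. In particular, $E+w\subseteq E$.

Also $z_k-w\in E$ for large $k$. Indeed, $f_i(z_k-w)=f_i(z_k)-\ell_i(w)$, and either $\ell_i(w)=0$ or $f_i(z_k)\to-\infty$.

Let $z$ be any optimal point with caps $c_k-h$. Then $\theta(z)\le\theta(z_k-w)$, so $z+w\in E$ is optimal with caps $c_k$. Therefore

$$G(z)\ge G(z+w)\ge P(c_k),$$

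which gives $P(c_k-h)\ge P(c_k)$. But $|c_k-h|^2=|c_k|^2-2\,c_k\cdot h+1<|c_k|^2$ for large $k$. This contradicts the choice of $c_k$.

The sequence $(c_k)$ is therefore bounded. By Step 1, any of its limit points maximizes $P$. ∎
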